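# Newton, Lagrange and Chebyshev-type bases on complex domains: when can a short recurrence be well conditioned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear eigenvalue problem is often solved by expanding a polynomial approximant in a Newton, Lagrange or Chebyshev basis and then linearizing. We compare the best condition numbers that such bases can have on a Jordan domain, allowing any complex three-term recurrence in place of the Chebyshev one. Polynomials of degree at most $k$ are measured in $L^2$ on the boundary. The boundary is assumed to be Ahlfors regular, which permits corners. We prove that: 1) Newton bases, or three-term bases, with condition number bounded in $k$ exist if and only if the boundary is analytic; 2) on a convex polygon, the optimal condition number in both classes lies between two positive powers of $\log k$; 3) on a nonconvex polygon it grows at least like a power of $k$. In contrast, suitably scaled Lagrange bases have bounded condition number on every domain considered. For analytic boundaries we obtain explicit nodes for which the scaled Newton colleague linearization increases eigenvalue condition numbers and small backward errors, on compact subsets of the domain, by factors independent of the degree and of the matrix size.

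## 1. Introduction

Let $T(\lambda)$ be an $n\times n$ matrix function, holomorphic near the closure of a bounded domain $\Omega\subset\mathbb C$. A standard method for solving $T(\lambda)x=0$ in $\Omega$ has two steps. First, $T$ is approximated by a matrix polynomial

$$P(\lambda)=\sum_{j=0}^k P_j\,\phi_j(\lambda).\tag{1.1}$$

Then the eigenvalues of $P$ are computed from a linearization assembled from the $P_j$.

Ashkar, Bueno, Kassem, Mileeva and Pérez [2] constructed parallel families of linearizations for the Newton, Lagrange and Chebyshev bases. Their purpose was to prepare a comparison that would show which basis and which nodes to use. They observe that the Chebyshev basis is tied to intervals and curves, whereas the other two are available on complex regions. However, the colleague construction needs only a three-term recurrence [1]. One may therefore hope that every region has a good substitute for the Chebyshev basis.

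A comparison has to begin with the conditioning of (1.1), because the pencil stores the coefficients of $P$, while the problem depends on its values. Let $\Gamma=\partial\Omega$, let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and put

$$\|f\|^2=\frac1{2\pi}\int_\Gamma|f(z)|^2\,|dz|.$$

The *condition number* of a basis $\phi_0,\dots,\phi_k$ of $\mathcal P_k$ is

$$\kappa=\|S\|\,\|S^{-1}\|,\qquad S:(\mathbb C^{k+1},\|\cdot\|_2)\to(\mathcal P_k,\|\cdot\|),\qquad Sa=\sum_j a_j\phi_j .\tag{1.2}$$

With Frobenius norms on matrices, $\kappa$ is exactly the largest factor by which a normwise relative perturbation of the coefficients in (1.1) can be magnified in $P$.

The requirement $\kappa=1$ is known to be very restrictive. Duren [5] showed that polynomials orthogonal on an analytic curve satisfy a three-term recurrence only if the curve is an ellipse. See [10] for Bergman polynomials and [7] for a matrix counterpart. Much less is known once orthogonality is given up. Fischer and Reichel [8] analyzed the Newton form at reordered Fejér points, and Reichel [12] proved subexponential growth of its condition number, in maximum norms, at Leja points. The closest work is that of Zhang and Rokhlin [16]. They generate three-term bases on a square and on other domains from random bilinear forms, and they observe numerically that (1.2) grows almost linearly in $k$. They do not prove a bound.

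Let $\kappa_k^{\rm L}$, $\kappa_k^{\rm N}$ and $\kappa_k^{\rm T}$ be the infima of $\kappa$ over all Lagrange, Newton and three-term bases of $\mathcal P_k$, respectively. Nodes, recurrence coefficients and scalings are arbitrary and may depend on $k$. Newton bases are three-term bases, so $\kappa_k^{\rm T}\le\kappa_k^{\rm N}$. A curve is *Ahlfors regular* if its length inside any disc is at most a fixed multiple of the radius.

**Theorem 1.1.** *Let $\Gamma$ be an Ahlfors regular Jordan curve. The following hold for $k\ge3$, with positive constants $c,C$ that depend only on $\Gamma$.*

*(a) $\kappa^{\rm L}_k\le C$.*

*(b) If $\Gamma$ is analytic, then $\kappa_k^{\rm T}\le\kappa^{\rm N}_k\le C$, and one explicit sequence of nodes gives such a bound for all $k$. If $\Gamma$ is not analytic, then $\kappa^{\rm T}_k\to\infty$.*

*(c) If $\Gamma$ is a convex polygon, then*
$$c(\log k)^{1/5}\le\kappa_k^{\rm T}\le\kappa_k^{\rm N}\le C(\log k)^C\qquad\text{and}\qquad\kappa_k^{\rm N}\ge c\log k .$$

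*(d) If $\Gamma$ is a polygon with an interior angle $(2-s)\pi$, where $0<s<1$, then*
$$\kappa_k^{\rm T}\ge c\,(k/\log k)^{(1-s)/2}.$$

The main results are (b) and (c). By (b), relaxing orthogonality to bounded conditioning enlarges the admissible class from ellipses to exactly the analytic curves, and two-term recurrences already reach all of them. By (c), the nearly linear growth observed on the square in [16] can be reduced to polylogarithmic growth, but it cannot be removed. The nodes used in (c) depend on $k$, and we do not determine the best exponent.

Section 2 collects the background. Sections 3, 4 and 5 treat Newton, Lagrange and Chebyshev-type bases, respectively. Section 6 applies the upper bounds to the Newton colleague linearization. The construction for convex polygons is in the Appendix.

## 2. Background and notation

Throughout, $\Gamma$ is an Ahlfors regular Jordan curve with interior $\Omega$. Affine changes of variable preserve $\kappa$, so we assume that $0\in\Omega$ and that $\Gamma$ has logarithmic capacity one. The letters $c,C$ denote positive constants that depend only on $\Gamma$ and may change from line to line. We write $\|f\|_\infty$ for the supremum of $|f|$ on $\Gamma$.

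### 2.1. The three classes of bases

A *three-term* or *Chebyshev-type basis* has $\deg\phi_j=j$ and

$$z\phi_j=\beta_{j+1}\phi_{j+1}+\alpha_j\phi_j+\gamma_j\phi_{j-1}\qquad(0\le j<k),\tag{2.1}$$

with complex coefficients, $\beta_{j+1}\neq0$ and $\phi_{-1}=0$. It is a *Newton basis* if all $\gamma_j$ vanish. In that case $\phi_j$ is a multiple of

$$n_j(z)=\prod_{i=1}^j(z-x_i)$$

for some nodes $x_i$, which may repeat. A *Lagrange basis* consists of nonzero multiples of the Lagrange polynomials $\ell_j$ of $k+1$ distinct nodes.

For any basis, $a(p)=(a_j(p))_j=S^{-1}p$ denotes the coordinate vector of $p$.

### 2.2. Conformal maps and weighted Faber polynomials

The material here is classical; see [11, 13]. Let $\Phi(z)=z+O(1)$ map the exterior of $\Gamma$ conformally onto $|w|>1$. Put $\psi=\Phi^{-1}$, $g=\log|\Phi|$ and $\Gamma_\eta=\{g=\eta\}$. The map $\psi$ extends to a homeomorphism on $|w|\ge1$. The curve $\Gamma$ is *analytic* if $\psi$ extends univalently to $|w|>\rho_0$ for some $\rho_0<1$. The equilibrium measure $d\omega=|\Phi'|\,|dz|/2\pi$ satisfies

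$$\frac{\Phi'(z)}{\Phi(z)}=\int\frac{d\omega(\zeta)}{z-\zeta}\qquad(z\notin\overline\Omega).\tag{2.2}$$

The distortion bound $|\psi'(w)|\ge1-|w|^{-2}$ and Koebe's theorem give

$$|\Phi'(z)|\le\frac C\eta,\qquad \operatorname{dist}(z,\Gamma)\ge\frac{\eta}{4|\Phi'(z)|}\ge c\eta^2\qquad(z\in\Gamma_\eta,\ 0<\eta\le1).\tag{2.3}$$

These curves $\Gamma_\eta$ have uniformly bounded length. If $\psi(w_0)$ is a vertex of a polygon, with interior angle $(2-s)\pi$, then the Schwarz–Christoffel formula gives

$$|\psi'(w)|\asymp|w-w_0|^{s-1}\qquad\text{near }w_0.\tag{2.4}$$

The functions $e_n=\Phi^n\sqrt{\Phi'}$, $n\in\mathbb Z$, form an orthonormal basis of $L^2(\Gamma)$. Write $\hat f_n=\langle f,e_n\rangle$. A polynomial of degree $N$ has $\hat f_n=0$ for $n>N$. The $e_n$ are also orthogonal on $\Gamma_\eta$, and

$$f=\sum_{n\le N}\hat f_ne_n\quad\Longrightarrow\quad\frac1{2\pi}\int_{\Gamma_\eta}|f|^2|dz|\le e^{(2N+1)\eta}\|f\|^2 .\tag{2.5}$$

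For $n\ge0$, let $B_n$ be the polynomial part of $e_n$ at infinity. It has degree $n$, and in $\Omega$ it equals the Cauchy integral of $e_n$. The expansion of $B_n-e_n$ contains only negative indices.

David's theorem [4] states that, on an Ahlfors regular Jordan curve, the boundary values of the Cauchy integral define a bounded operator on $L^2$. Hence every polynomial $p$ satisfies

$$p=\sum_{n\ge0}\hat p_nB_n,\qquad\sum_{n\ge0}|\hat p_n|^2\le\|p\|^2\le C\sum_{n\ge0}|\hat p_n|^2 .\tag{2.6}$$

Taking the Cauchy integral over $\Gamma_{1/(n+1)}$ and using (2.3) gives $\|B_n\|_\infty\le C(n+1)^2$. The generating function of the $B_n$ is

$$\frac1{z-\zeta}=\sum_{n\ge0}e_{-n-1}(z)B_n(\zeta)\qquad(z\notin\overline\Omega,\ \zeta\in\overline\Omega).\tag{2.7}$$

Let $R_z^d(\zeta)$ be the sum of the terms with $n<d$. Summing the remaining terms yields

$$\Big\|R_z^d-\frac1{z-\cdot}\Big\|_\infty\le Cd^2\eta^{-4}e^{-d\eta}\qquad(z\in\Gamma_\eta,\ 0<\eta\le1).\tag{2.8}$$

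### 2.3. A sequence with bounded sampling error

Let $\tau=(\sqrt5-1)/2$ and $\xi_i=2\operatorname{dist}(i\tau,\mathbb Z)\in(0,1)$ for $i\ge1$. The following estimate is standard.

**Lemma 2.1.** *If $f$ is continuous and $1$-periodic, and its $l$th Fourier coefficient has modulus at most $A/l^2$ for $l\ne0$, then*
$$\Big|\sum_{i=1}^Nf(i\tau)-N\int_0^1f\Big|\le CA\qquad\text{for all }N.$$
*In particular, for $F\in C^2[0,1]$,*
$$\Big|\sum_{i=1}^NF(\xi_i)-N\int_0^1F\Big|\le C\max_{[0,1]}\,(|F'|+|F''|).$$

*Proof.* Summing geometric series bounds the first error by $A\sum_{l\ge1}l^{-2}/\operatorname{dist}(l\tau,\mathbb Z)$. Since $\operatorname{dist}(l\tau,\mathbb Z)\ge c/l$, the points $0,\tau,\dots,L\tau$ are $c/L$-separated modulo one. Hence
$$\sum_{l=1}^{L}\frac1{\operatorname{dist}(l\tau,\mathbb Z)}\le CL\log(2L),$$
and the series converges by dyadic summation. For the second assertion take $f(\theta)=F(2\operatorname{dist}(\theta,\mathbb Z))$, whose derivative has bounded variation. ∎

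## 3. Well-conditioned Newton bases

Suppose that $x_1,\dots,x_{k+1}\in\Omega$. By the contour formula for divided differences, the coordinates in the basis $n_0,\dots,n_k$ are

$$a_j(p)=\frac1{2\pi i}\int_\Gamma\frac{p(z)}{n_{j+1}(z)}\,dz .\tag{3.1}$$

We look for nodes such that, for both signs and all vectors $b$,

$$\Big\|\sum_{j=0}^{k+1}b_j\,n_j^{\pm1}\Big\|\le B\,\|b\|_2 .\tag{3.2}$$

The plus sign gives $\|S\|\le B$. The minus sign gives $\|S^{-1}\|\le B$, by (3.1) and duality. Thus (3.2) implies $\kappa\le B^2$.

Interpolation at points distributed along a level curve is classical [15]. Here we take a level curve strictly inside $\Omega$ and visit it by an irrational rotation.

**Theorem 3.1.** *Suppose that $\psi$ is univalent in $|w|>\rho_0$, where $\rho_0<1$. Fix $\rho\in(\rho_0,1)$ and let*
$$x_j=\psi\big(\rho\,e^{2\pi ij\tau}\big)\qquad(j=1,2,\dots).\tag{3.3}$$
*Then (3.2) holds for all $k$, with $B$ depending only on $\Gamma$ and $\rho$.*

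*Proof.* In this proof, constants may depend on $\rho$. The nodes lie in $\Omega$ by univalence. Fix $r\in(\rho,1)$. For $|w|\ge r$ and $|v|=\rho$, write

$$\log\frac{\psi(w)-\psi(v)}{w}=\log\Big(1-\frac vw\Big)+\log\frac{\psi(w)-\psi(v)}{w-v}.$$

The last term is analytic for $|w|,|v|>\rho_0$, including infinity, and it vanishes when either variable is infinite. So both terms on the right have mean zero over $|v|=\rho$. Their derivatives in $v$ are bounded uniformly in $w$.

By Lemma 2.1, the functions $h_j(w)=w^{-j}n_j(\psi(w))$ have logarithms that are analytic and uniformly bounded on $|w|\ge r$. Cauchy's estimates give

$$h_j(w)^{\pm1}=\sum_{m\ge0}h^\pm_{jm}w^{-m},\qquad|h_{jm}^\pm|\le Cr^m .$$

Therefore

$$\sum_jb_j\,n_j(\psi(w))^{\pm1}=\sum_{m\ge0}w^{-m}\sum_jb_jh^\pm_{jm}w^{\pm j}.$$

By Parseval's identity, the $m$th inner sum has $L^2$ norm at most $Cr^m\|b\|_2$ on the unit circle. Summing over $m$ proves (3.2), since $\psi'$ is bounded on that circle. ∎

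**Example 3.2.** For $0<q<1/3$, the map $\psi(w)=w+qw^{-3}$ parametrizes a curve with four rounded corners. Any $\rho$ with $(3q)^{1/4}<\rho<1$ can be used in (3.3).

On a polygon there is no inner level curve of this kind. The next theorem uses nodes that approach the vertices, and the order in which they appear is essential. Its proof is longer and is given in the Appendix.

**Theorem 3.3.** *Let $\Gamma$ be a convex polygon. For every $k\ge3$ there are nodes $x_1,\dots,x_{k+1}\in\Omega$ that satisfy (3.2) with $B\le C(\log k)^C$.*

**Remark 3.4.** For these nodes, the coefficients of the interpolant of $T$ should be obtained from boundary values, by putting $T$ in place of $p$ in (3.1). By (3.2), the map from boundary values to coefficients has norm at most $B$. The interpolation projection has norm at most $B^2$, so the interpolant is within a factor $1+B^2$ of the best $L^2(\Gamma)$ approximation. We make no stability claim for divided differences formed from rounded values at the interior nodes.

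## 4. Well-conditioned Lagrange bases

For the Lagrange form we place the nodes slightly outside $\Omega$. The next result is a sampling inequality of Marcinkiewicz–Zygmund type. It follows from (2.6) by the usual aliasing argument, and we claim no novelty for it.

**Theorem 4.1.** *There is $A>0$, depending only on $\Gamma$, with the following property. Let $N=k+1$, let $w_j=e^{(A+2\pi ij)/N}$ for $0\le j<N$, and let $\ell_j$ be the Lagrange polynomials of the nodes $\psi(w_j)$. Then the basis $\phi_j=\sqrt{N/\psi'(w_j)}\;\ell_j$ has $\kappa\le C$.*

*Proof.* The coordinates are
$$a_j(p)=N^{-1/2}p(\psi(w_j))\sqrt{\psi'(w_j)}=N^{-1/2}\sum_{n<N}\hat p_nw_j^n .$$
Since the discrete Fourier transform is unitary,

$$\|a(p)\|_2^2=\sum_{n=0}^{N-1}e^{2An/N}\Big|\hat p_n+\sum_{l\ge1}e^{-Al}\hat p_{n-lN}\Big|^2 .$$

By (2.6), the vector $(\hat p_n)_{0\le n<N}$ has norm between $c\|p\|$ and $\|p\|$. The vector formed by the sums over $l$ has norm at most $\|p\|/(e^A-1)$. Choose $A$ so that $1/(e^A-1)\le c/2$. Then $\frac c2\|p\|\le\|a(p)\|_2\le2e^A\|p\|$. ∎

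## 5. Lower bounds for Chebyshev-type bases

Fix a three-term basis of $\mathcal P_k$ with condition number $\kappa$. After multiplying all its elements by one scalar, we have

$$\|a(p)\|_2\le\|p\|\le\kappa\|a(p)\|_2\qquad(p\in\mathcal P_k).\tag{5.1}$$

In particular $\|\phi_j\|\le\kappa$, and the coefficients in (2.1) have modulus at most $C\kappa$. In this section $\zeta$ is the variable of the polynomials and $z$ is a parameter. We twice use conjugation by exponential weights, a device due to Combes and Thomas [3].

### 5.1. Two auxiliary results

For $0\le i\le j<k$, put

$$\rho_{ij}=\rho_{ji}=\prod_{l=i+1}^j\Big|\frac{\gamma_l}{\beta_l}\Big|,\qquad\text{and let}\qquad\sigma=\max_j\sum_{i=0}^{k-1}\sqrt{\rho_{ij}} .$$

Empty products equal one, so $\sigma=1$ for a Newton basis. The next lemma shows that the $\rho_{ij}$ decay exponentially for every three-term basis. It depends on $\Omega$ having an interior point, and it fails on an interval.

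**Lemma 5.1.** *We have $\sigma\le C\kappa^4$.*

*Proof.* By Cauchy's formula, the operator $p\mapsto(p-p(0))/\zeta$ has norm at most $C$ on polynomials. Its matrix
$$b_{ij}=a_i\big((\phi_j-\phi_j(0))/\zeta\big)$$
therefore has norm at most $C\kappa$, and $b_{ij}=0$ for $j\le i$. Applying this operator to (2.1) gives

$$\beta_{j+1}b_{i,j+1}+\alpha_jb_{ij}+\gamma_jb_{i,j-1}=\delta_{ij}\qquad(0\le i,j<k).\tag{5.2}$$

So $X=(b_{i,j+1})_{0\le i,j<k}$ is the inverse of an upper triangular matrix $Y$ supported on three adjacent diagonals, with entries of modulus at most $C\kappa$.

For $D=\operatorname{diag}(e^{\epsilon j})$ and $0<\epsilon\le1$, we have $\|D^{-1}YD-Y\|_2\le C\kappa\epsilon$. Take $\epsilon=c/\kappa^2$. A Neumann series then gives $\|D^{-1}XD\|_2\le2\|X\|_2$, and hence

$$|b_{ij}|\le C\kappa e^{-\epsilon(j-i)}.$$

Fix $i\ge1$. For $i\le j<k$, let
$$W_j=\beta_{j+1}(b_{i-1,j}\,b_{i,j+1}-b_{i-1,j+1}\,b_{ij}).$$
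By (5.2), $W_i=1/\beta_i$ and $W_j=(\gamma_j/\beta_j)W_{j-1}$ for $j>i$. Consequently
$$\rho_{i-1,j}=|\gamma_iW_j|\le C\kappa^4e^{-2\epsilon(j-i)}.$$
Taking square roots and summing gives $\sigma\le C\kappa^2/\epsilon$. ∎

The second lemma recovers the equilibrium measure from the diagonal entries of a multiplication operator.

**Lemma 5.2.** *If $f$ is a polynomial of degree at most $D$ and $N+D\le k$, then*
$$\Big|\sum_{j<N}a_j(f\phi_j)-N\int f\,d\omega\Big|\le C\kappa D\|f\|_\infty .$$

*Proof.* Let $\Pi$ and $\Pi'$ be the projections of $\mathcal P_k$ onto $\mathcal P_{N-1}$ that truncate the expansions in the $\phi_j$ and in the $B_j$, respectively. Their norms are at most $\kappa$ and $C$.

The sum in the statement is the trace of $p\mapsto\Pi(fp)$ on $\mathcal P_{N-1}$. The map $p\mapsto(\Pi-\Pi')(fp)$ vanishes when $\deg p<N-D$. Its rank is therefore at most $D$, and its trace has modulus at most $C\kappa D\|f\|_\infty$.

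The trace of $p\mapsto\Pi'(fp)$ is $\sum_{n<N}\langle fB_n,e_n\rangle$. We have $\langle fe_n,e_n\rangle=\int f\,d\omega$. The remainder $\langle f(B_n-e_n),e_n\rangle$ vanishes for $n\ge D$ and has modulus at most $C\|f\|_\infty$ otherwise. ∎

### 5.2. Upper bounds for the derivatives of the conformal map

The main step is to show that a polynomial approximation of the resolvent is integrable along level curves, in a suitable weighted $\ell^1$ norm. Since $1/|z-z_0|$ is not integrable along a curve through $z_0$, this yields a pointwise bound.

**Theorem 5.3.** *For each $m\ge1$ there are constants $k_m$ and $C_m$, depending only on $\Gamma$ and $m$, with the following property. If $k\ge k_m$, $\kappa<\log k$, $k^{-1/8}\le\eta\le1$ and $z_0\in\Gamma_\eta$, then*
$$\Big|\int\frac{d\omega(\zeta)}{(z_0-\zeta)^m}\Big|\le e^{Cm\kappa\sigma}+C_m\,\kappa\,\eta^{-2m}k^{-1/2}.\tag{5.3}$$
*The constant $C$ does not depend on $m$.*

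*Proof.* Both $\kappa$ and $\sigma$ depend continuously on the recurrence coefficients, so we may assume that $\gamma_1,\dots,\gamma_{k-1}$ are nonzero. Let $d=\lceil\sqrt k\,\rceil$ and $R_z=R_z^d$. For large $k$, (2.8) gives

$$\|R_z-(z-\zeta)^{-1}\|_\infty\le1/k\qquad(z\in\Gamma_\eta).\tag{5.4}$$

In Steps 1–3, the polynomials are restricted so that all products have degree less than $k$. Step 4 uses only degrees up to $k/2+(m+1)d+1$, which meets this restriction for large $k$.

*Step 1: a weighted norm.* Let $J=(a_i(\zeta\phi_j))_{0\le i,j<k}$, a tridiagonal matrix. Then $a_i(f\phi_j)=f(J)_{ij}$. If $E=\operatorname{diag}\big(\prod_{l=1}^{j}\gamma_l/\beta_l\big)_j$, then $EJ$ is symmetric, and so is $Ef(J)$. Thus

$$|a_i(f\phi_j)|=\rho_{ij}\,|a_j(f\phi_i)|\qquad(i\le j).$$

Define $\|p\|_*=\sum_j\sqrt{\rho_{0j}}\,|a_j(p)|$ on $\mathcal P_{k-1}$. The last identity gives

$$\|f\phi_j\|_*=\|\phi_j\|_*\sum_i\sqrt{\rho_{ij}}\;\big|a_{\max(i,j)}(f\phi_{\min(i,j)})\big|.\tag{5.5}$$

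By (5.1) and the triangle inequality, $\|fp\|_*\le\kappa\sigma\|f\|_\infty\|p\|_*$. By Lemma 5.1, $\kappa\sigma\le C(\log k)^5$. So for large $k$, (5.4) implies

$$\tfrac12\|p\|_*\le\|(z-\zeta)R_zp\|_*\le2\|p\|_*\qquad(z\in\Gamma_\eta).\tag{5.6}$$

*Step 2: an integral bound.* Extend $a_i$ to a functional $\tilde a_i$ on $L^2(\Gamma)$ of norm at most one, and let $Q_i(z)=\tilde a_i\big((z-\zeta)^{-1}\big)$. The functional annihilates $\mathcal P_{i-1}$. By (2.7) and (2.6),

$$Q_i=\sum_{n\ge i}\tilde a_i(B_n)\,e_{-n-1},\qquad\sum_n|\tilde a_i(B_n)|^2\le C .$$

Let $j\le i$. The polynomial $(\phi_j(z)-\phi_j(\zeta))/(z-\zeta)$ has degree less than $i$ in $\zeta$. Hence $\tilde a_i\big(\phi_j/(z-\zeta)\big)=\phi_j(z)Q_i(z)$, and (5.4) gives
$$|a_i(R_z\phi_j)|\le|\phi_j(z)Q_i(z)|+\kappa/k .$$
By (2.5) and the Cauchy–Schwarz inequality,

$$\int_{\Gamma_\eta}|a_i(R_z\phi_j)|\,|dz|\le C\kappa\, e^{(j+1/2)\eta}e^{-(i+1/2)\eta}+C\kappa/k\le C\kappa .$$

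Only entries with $j\le i$ occur on the right of (5.5). It follows that

$$\int_{\Gamma_\eta}\|R_zp\|_*\,|dz|\le A\|p\|_*,\qquad A=C\kappa\sigma .\tag{5.7}$$

*Step 3: a pointwise bound.* Write $z-\zeta=(z-z_0)+(z_0-\zeta)$. The first inequality in (5.6) gives

$$\frac{\|p\|_*}{2|z-z_0|}\le\|R_zp\|_*+\frac{\|R_z\,(z_0-\zeta)p\|_*}{|z-z_0|}.$$

Integrate over the part of $\Gamma_\eta$ where $|z-z_0|\ge e^{-4A}$. The curve $\Gamma_\eta$ has capacity at least one, and hence diameter at least two. It therefore joins $z_0$ to a point at distance one from $z_0$, so the integral of $1/|z-z_0|$ is at least $4A$. Using (5.7) twice,

$$2A\|p\|_*\le A\|p\|_*+Ae^{4A}\|(z_0-\zeta)p\|_* .$$

Thus $\|p\|_*\le e^{4A}\|(z_0-\zeta)p\|_*$. Replacing $p$ by $R_{z_0}p$ and using (5.6), we obtain
$$\|R_{z_0}p\|_*\le2e^{4A}\|p\|_* .$$

*Step 4: taking traces.* Iterating the last inequality gives

$$|a_j(R_{z_0}^{\,m}\phi_j)|\le(2e^{4A})^m\qquad(j<N:=\lfloor k/2\rfloor),\tag{5.8}$$

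where $R_{z_0}^{\,m}$ here denotes the $m$th power of $R_{z_0}$. Apply Lemma 5.2 to this power $f$. Its degree is at most $md$. By (2.3) and (5.4),
$$\|f\|_\infty\le C_m\eta^{-2m},\qquad\|f-(z_0-\zeta)^{-m}\|_\infty\le C_m\eta^{-2m}/k .$$
Dividing by $N$ proves (5.3). ∎

### 5.3. A lower bound for the derivative of the conformal map

**Theorem 5.4.** *There is $C_0\ge1$, depending only on $\Gamma$, such that $\kappa^2\ge c/|\Phi'(z)|$ whenever $k\ge3$, $z\in\Gamma_\eta$ and $C_0(\log k)/k\le\eta\le1$.*

*Proof.* Let $\Delta=\operatorname{dist}(z,\Gamma)$, and let $Z$ be the tridiagonal matrix of multiplication by $z-\zeta$ from $\mathcal P_{k-1}$ to $\mathcal P_k$. By (5.1), its smallest singular value is at least $\Delta/\kappa$.

Put $n=\lfloor k/3\rfloor$. Let $D$ denote the diagonal matrix, of either size, with entries $e^{3\eta\min(j,n)}$. Then $\|DZD^{-1}-Z\|_2\le C_1\kappa\eta$ for a constant $C_1\ge1$. By (2.3), it suffices to prove that $\Delta<2C_1\kappa^2\eta$.

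Suppose otherwise. Then $\kappa\le C\sqrt k$, and the smallest singular value of $DZD^{-1}$ is at least $C_1\kappa\eta\ge1/k$.

Let $p$ be the sum of the first $k$ terms of (2.7). By (2.8), $(z-\zeta)p=1+q$ with $\|q\|\le k^Ce^{-k\eta}$. Only the zeroth coordinate of the constant $1$ is nonzero, and $\|D\|_2\le e^{k\eta}$. Hence $\|Da(1+q)\|_2\le k^C$, and so $\|Da(p)\|_2\le k^C$. Discarding the coordinates of index at least $n$, we find

$$\operatorname{dist}(p,\mathcal P_{n-1})\le k^Ce^{-3n\eta}.$$

On the other hand, $e_n$ is orthogonal to $\mathcal P_{n-1}$, and (2.3) gives $|\Phi'(z)|\ge c\eta$. Therefore

$$\operatorname{dist}(p,\mathcal P_{n-1})\ge|\hat p_n|=|e_{-n-1}(z)|\ge ck^{-1/2}e^{-n\eta}.$$

It follows that $e^{2n\eta}\le k^C$, where $C$ does not depend on $C_0$. This is impossible if $C_0$ is large enough. ∎

### 5.4. Proof of Theorem 1.1

The upper bounds follow from Theorems 3.1, 3.3 and 4.1.

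To complete (b), suppose that there are three-term bases with bounded $\kappa$ for infinitely many $k$. Fix $m$ and a point $z_0$ with $0<g(z_0)\le1$, and let $k\to\infty$ along these values. Lemma 5.1 and Theorems 5.3 and 5.4 give a constant $R$, independent of $m$ and $z_0$, such that

$$\Big|\int\frac{d\omega(\zeta)}{(z_0-\zeta)^m}\Big|\le R^m,\qquad|\Phi'(z_0)|\ge\frac1R .$$

By (2.2), the Taylor series of $\Phi'/\Phi$ at every such $z_0$ has radius of convergence at least $1/R$.

Let $|w_0|=1$. For small $\epsilon$, the connected set $U=\psi(\{|w|>1,\ |w-w_0|<\epsilon\})$ has diameter less than $1/R$. Expanding at a point of $U$, integrating and exponentiating, we continue $\Phi|_U$ analytically to a disc that contains $\psi(w_0)$. The derivative of this continuation at $\psi(w_0)$ has modulus at least $1/R$. Its local inverse therefore continues $\psi$ conformally across $w_0$.

Since $\psi$ is injective on $|w|\ge1$, compactness shows that it extends univalently to some region $|w|>\rho_0$ with $\rho_0<1$. So $\Gamma$ is analytic.

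For the lower bounds in (c), we may assume that $k$ is large and $\kappa<\log k$. Let $\psi(w_0)$ be a vertex, so that $s>1$ in (2.4). Apply (5.3) with $m=1$, $\eta=k^{-1/8}$ and $z_0=\psi(e^\eta w_0)$. By (2.2) and (2.4),

$$c\,k^{(s-1)/8}\le e^{C\kappa\sigma}+Ck^{-1/4}\log k .$$

Hence $\kappa\sigma\ge c\log k$. For Newton bases $\sigma=1$, and in general $\sigma\le C\kappa^4$.

Part (d) follows from Theorem 5.4 and (2.4), with $\eta=C_0(\log k)/k$ and $z=\psi(e^\eta w_0)$, where $\psi(w_0)$ is the given vertex. ∎

**Remark 5.5.** For a Newton basis, $a_j(f\phi_j)=f(x_{j+1})$. Suppose that $\Gamma$ is analytic and that one of the first $\lfloor k/2\rfloor$ nodes lies on $\Gamma$. For $\eta=k^{-1/8}$, some $z_0\in\Gamma_\eta$ lies within $C\eta$ of that node. Then (5.4) and (5.8), with $m=1$, give $\kappa\ge c\log k$. Thus no ordering or scaling of Leja or Fejér points on $\Gamma$ can replace (3.3).

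## 6. Conditioning and backward errors of the Newton colleague linearization

Let $x_1,\dots,x_k\in\Omega$, let $\kappa$ be the condition number of the monic basis $n_0,\dots,n_k$, and let $P=\sum_jP_jn_j$ be a regular $n\times n$ matrix polynomial. We scale $P$ so that $\frac1{2\pi}\int_\Gamma\|P(z)\|_F^2\,|dz|=1$. The Newton colleague pencil of [2], with their parameter $\mu=0$, is the strong linearization

$$\mathcal N(\lambda)=\lambda N_1+N_0=\begin{bmatrix}(\lambda-x_k)P_k+P_{k-1}&P_{k-2}&\cdots&P_0\\-I&(\lambda-x_{k-1})I&&\\&\ddots&\ddots&\\&&-I&(\lambda-x_1)I\end{bmatrix}.$$

Let $\Lambda(\lambda)=\max\{|p(\lambda)|:p\in\mathcal P_k,\ \|p\|=1\}$. For perturbations of $P$ measured in the norm above, the backward error of an approximate eigenpair and the absolute condition number of a simple eigenvalue are

$$\operatorname{be}_P(\lambda,x)=\frac{\|P(\lambda)x\|_2}{\Lambda(\lambda)\|x\|_2},\qquad\operatorname{cond}_P(\lambda)=\frac{\Lambda(\lambda)\|x\|_2\|y\|_2}{|y^TP'(\lambda)x|}.$$

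In the second formula, $x$ and $y$ are right and left eigenvectors. For $\mathcal N$ we use the same formulas with $|\lambda|\|N_1\|_2+\|N_0\|_2$ in place of $\Lambda(\lambda)$, as in [14].

**Theorem 6.1.** *There is a constant $C$, depending only on $\Gamma$, such that the following hold for $\lambda\in\Omega$ and $K=C\kappa^2/\operatorname{dist}(\lambda,\Gamma)$.*

*(a) If $\lambda$ is a simple eigenvalue, then $\operatorname{cond}_{\mathcal N}(\lambda)\le K\operatorname{cond}_P(\lambda)$.*

*(b) If $v\ne0$ and $\operatorname{be}_{\mathcal N}(\lambda,v)\le1/K$, then the last block $x$ of $v$ is nonzero and $\operatorname{be}_P(\lambda,x)\le K\operatorname{be}_{\mathcal N}(\lambda,v)$.*

*On a fixed compact subset of $\Omega$, the factor $K$ is bounded for the nodes of Theorem 3.1 and polylogarithmic in $k$ for those of Theorem 3.3, independently of $n$.*

*Proof.* Let $\Delta=\operatorname{dist}(\lambda,\Gamma)$. Ahlfors regularity gives $\|(z-\lambda)^{-1}\|^2\le C/\Delta$. By Cauchy's formula, the operator $\delta_\lambda p=(p-p(\lambda))/(z-\lambda)$ therefore has norm at most $C/\Delta$. In the Newton basis,

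$$\delta_\lambda n_j=\sum_{i=1}^j(n_j/n_i)(\lambda)\,n_{i-1}.\tag{6.1}$$

The one-sided factorizations of [2] are

$$\mathcal N(\lambda)H(\lambda)=[1,0,\dots,0]^T\otimes P(\lambda),\qquad G(\lambda)\mathcal N(\lambda)=[0,\dots,0,1]\otimes P(\lambda).$$

Here $H=[n_{k-1},\dots,n_0]^T\otimes I$ and $G=[I,G_{k-1},\dots,G_1]$, with $G_i=\sum_{j\ge i}P_j\,n_j/n_i$. By (6.1), $G_i(\lambda)$ is the coefficient of $n_{i-1}$ in $\delta_\lambda P$.

Since $n_0=1$, both $\|S\|$ and $\|S^{-1}\|$ lie between $c$ and $C\kappa$. We obtain

$$\|H(\lambda)\|_2\le\|S\|\Lambda(\lambda),\qquad\|G(\lambda)\|_2\le\frac{C\|S^{-1}\|}{\Delta},\qquad|\lambda|\|N_1\|_2+\|N_0\|_2\le C\|S^{-1}\|.\tag{6.2}$$

The product of these three bounds is at most $C\kappa^2\Lambda(\lambda)/\Delta$.

For (a), the eigenvectors of $\mathcal N$ are $Hx$ and $G^Ty$. Differentiating the first factorization gives $y^TG\mathcal N'Hx=y^TP'x$. The claim follows from (6.2).

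For (b), let $v_{k-1},\dots,v_0=x$ be the blocks of $v$. The lower blocks of $\mathcal N(\lambda)v$ are $r_j=(\lambda-x_j)v_{j-1}-v_j$. Hence
$$v_j=n_j(\lambda)x-\sum_{i=1}^{j}(n_j/n_i)(\lambda)\,r_i .$$
By (6.1), and if the constant in $K$ is large enough,
$$\|v-H(\lambda)x\|_2\le C\kappa\Delta^{-1}\|\mathcal N(\lambda)v\|_2\le\tfrac12\|v\|_2 .$$
So $x\neq0$ and $\|v\|_2\le2\|H(\lambda)\|_2\|x\|_2$. The claim now follows from $P(\lambda)x=G(\lambda)\mathcal N(\lambda)v$ and (6.2). ∎

## 7. Conclusions

For normwise conditioning on an Ahlfors regular Jordan curve, the comparison proposed in [2] is decided by the geometry of the curve. A scaled Lagrange basis, with nodes just outside the domain, is always uniformly well conditioned. A Newton basis can match it exactly when the boundary is analytic, and then a single sequence of interior nodes serves all degrees. On convex polygons the best Newton bases lose a polylogarithmic factor, and on nonconvex polygons they lose at least a power of the degree. Allowing a general three-term recurrence changes none of these conclusions.

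The best exponents on polygons remain open, as does the corresponding classification for longer recurrences. Our lower bounds concern the bases themselves. They do not exclude accurate eigenvalues for a particular polynomial or algorithm.

## Appendix A. Proof of Theorem 3.3

We first represent $g$ as the potential of a measure inside $\Omega$, and we draw the nodes from that measure at successive times. Near a vertex there are about $\log k$ relevant scales. An independent error of order one at each scale could cost a power of $k$. To prevent this, we use the nodes at coarser scales, which occur more often, to cancel a local time average of the errors made at finer scales.

### A.1. A measure inside the polygon

We use the reflection construction of Eremenko, Lundberg and Ramachandran [6]. For the $i$th side, let $g_i(z)=-g(z^*)$, where $z^*$ is the reflection of $z$ in that side. By convexity, $g_i$ is harmonic in $\Omega$, vanishes on the $i$th side, and is negative elsewhere on $\overline\Omega$.

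Extend $g$ to $\overline\Omega$ as $\max_ig_i$. The extension is continuous, subharmonic in $\Omega$, and harmonic across the open sides. Isolated points are removable, so it is subharmonic in $\mathbb C$. Therefore

$$g(z)=\int\log|z-x|\,d\nu(x),$$

where $\nu$ is a probability measure without atoms whose support meets $\Gamma$ only at vertices.

Fix a vertex $v$, with interior angle $(2-s)\pi$, where $1<s<2$. Until Section A.4 we use coordinates in which $v=0$ and the positive real axis bisects this angle.

By reflection, near $0$ and outside $\Omega$ we have $g(z)=\operatorname{Re}\varphi((-z)^{1/s})$, where $\varphi$ is analytic, $\varphi(0)=0$ and $\varphi'(0)>0$. Inside $\Omega$ and near $0$, only the two adjacent sides compete in the maximum. Their functions are $\operatorname{Re}\varphi(e^{\pm i\pi/s}z^{1/s})$. Put

$$\chi(\zeta)=\frac{\varphi(e^{i\pi/s}\zeta)-\varphi(e^{-i\pi/s}\zeta)}{2\pi i},\qquad\text{so that}\qquad\chi'(0)=\frac{\varphi'(0)\sin(\pi/s)}\pi>0 .$$

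In the conformal coordinate $y=\chi(z^{1/s})$, the maximum is a harmonic function plus $\pi|\operatorname{Im}y|$. Thus, near $0$, the measure $\nu$ is the image of Lebesgue measure on $y>0$ under $X(y)=(\chi^{-1}(y))^s$. The function $y^{-s}X(y)$ is analytic near $0$ and positive at $0$.

Let $y_m=4^{-m}/2$ and $r_m=4^{-sm}$. Fix a large integer $m_0$, depending only on $\Gamma$. Let $\nu_v$ be the image under $X$ of Lebesgue measure on $(0,y_{m_0}]$. For $m\ge m_0$ and $\xi\in[0,1]$, put
$$X_m(\xi)=X\big(y_{m+1}+\xi(y_m-y_{m+1})\big).$$
The arc traced by $X$ is tangent to the bisector, so

$$|X_m|\asymp r_m,\qquad|X_m'|+|X_m''|\le Cr_m,\qquad|z-X_m|\asymp|z|+r_m\quad(z\in\Gamma).\tag{A.1}$$

The *nodes of level $m$* are $X_m(\xi_1),X_m(\xi_2),\dots$, and they are always used in this order. Define

$$U_m(z)=\int_0^1\log|z-X_m(\xi)|\,d\xi,\qquad E_m(N,z)=\sum_{i=1}^N\log|z-X_m(\xi_i)|-NU_m(z).$$

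Apply Lemma 2.1 to $\log|z-X_m|$, to $\log|1-z/X_m|$ and to $1/(z-X_m)$. By (A.1), for $z\in\Gamma$ and all $N$,

$$|E_m(N,z)|\le\frac{Cr_m}{|z|+r_m},\qquad|E_m(N,z)-E_m(N,0)|\le\frac{C|z|}{r_m},\qquad|\partial_zE_m(N,z)|\le\frac{Cr_m}{(|z|+r_m)^2}.\tag{A.2}$$

Set $U_{m_0-1}=0$. It follows directly from (A.1) that $U_m-U_{m-1}$ satisfies the same three bounds. Moreover,

$$\mu_m:=U_{m-1}(0)-U_m(0)=s\log4+O(4^{-m}).\tag{A.3}$$

We take $m_0$ large enough that $\mu_m\ge1$ for $m>m_0$.

### A.2. Scheduling the nodes near one vertex

Let $M>m_0$ be an integer, to be chosen later. Let $L\ge2$ be the least integer with $4^L\ge C_2M^2$, and let $W=L+C_3$. The large integers $C_2$ and $C_3$ depend only on $\Gamma$.

Nodes of level $m\ge M$ are never used. For $m<M$, the *slots of level $m$* are the times $t=n4^m$ with $n\ge1$ and $4\nmid n$. At each slot we either emit the next node of that level or emit nothing. Different levels have different slots.

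For real $t$, let $N_m(t)$ count the nodes of levels at least $m$ emitted up to and including time $t$. Define

$$D_m(t)=N_m(t)-y_mt,$$
$$F_m(t,z)=D_m(t)\big(U_m(z)-U_{m-1}(z)\big)+E_m\big(N_m(t)-N_{m+1}(t),z\big).$$

Let $\pi_t$ be the monic polynomial whose zeros are the nodes emitted up to time $t$. Summation by parts gives

$$u_v(t,z):=\log|\pi_t(z)|-t\int\log|z-x|\,d\nu_v(x)=\sum_{m\ge m_0}F_m(t,z).\tag{A.4}$$

Put $f_m(t)=F_m(t,0)$. Whatever the schedule, $f_m$ is the linear function $\mu_my_mt$ plus a step function that vanishes for $t<4^m$. Its jumps occur at multiples of $4^m$ and have size at most $C$. At a multiple of $4^{m+1}$ no node of level $m$ is emitted, so the jump there is $0$ or $-\mu_m$.

Let $\tilde f_m(t)$ be the mean of $f_m$ over $[t-4^{m-L},\,t+4^{m-L}]$. This window contains at most one jump. Hence $\tilde f_m(0)=0$, the Lipschitz constant of $\tilde f_m$ is at most $C4^{L-m}$, and

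$$2|f_m(t)-\tilde f_m(t)|\le\text{the size of the jump in the window}.\tag{A.5}$$

The right side is zero if the window contains no jump. Put $Y_m=\sum_{i\ge m}\tilde f_i$.

We now choose the schedule, level by level, for $m=M-1,M-2,\dots,m_0$. The *control levels* are those of $M-W,M-2W,\dots$ that exceed $m_0$. Define the target

$$\Theta_m=\begin{cases}Y_{m+W}/\mu_m&\text{if $m$ is a control level},\\0&\text{otherwise.}\end{cases}$$

It depends only on levels that have already been scheduled, and $\Theta_m(0)=0$. Its Lipschitz constant is at most $C4^{L-W-m}$, which is at most $4^{-m-1}$ by the choice of $C_3$. The rule is:

> At a slot $t$ of level $m$, emit a node if and only if $N_m(t-)<y_mt+\Theta_m(t)$.

**Lemma A.1.** *For $m\ge m_0$ and $0\le t\le4^M$, we have $|D_m(t)|+|Y_m(t)|\le CW$.*

*Proof.* For $m\ge M$ we have $|D_m(t)|\le4^{M-m}$ and $f_m=\tilde f_m=-\mu_mD_m$. So $|Y_m(t)|\le C$ for these $m$.

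Let $m<M$, and let $\theta_n$ be the value of $D_m-\Theta_m$ at time $n4^m$. Then $\theta_0=0$. Between consecutive multiples of $4^m$, the function $y_mt+\Theta_m(t)$ increases by an amount in $[1/4,3/4]$, while $N_m$ increases by $0$ or $1$. At a slot, the rule gives
$$|\theta_n|\le\max\{1,\ |\theta_{n-1}|-1/4\}.$$
When $4\mid n$, we have $|\theta_n|\le|\theta_{n-1}|+3/4$. Three slots lie between consecutive times of the latter kind, so $|\theta_n|\le7/4$ for all $n$. Hence $|D_m-\Theta_m|\le3$ for $t\ge0$.

By (A.2) and (A.5), it follows that $\tilde f_m=-\mu_m\Theta_m+O(1)$. So $\tilde f_m=O(1)$ unless $m$ is a control level. At a control level,

$$Y_m=(\tilde f_m+Y_{m+W})+\sum_{m<i<m+W}\tilde f_i=O(W).$$

The bracket is $O(1)$ regardless of the size of $Y_{m+W}$, so these errors do not accumulate. Every other $Y_m$ with $m<M$ differs from $Y_M$, or from its value at a control level, by at most $W$ bounded terms. Thus all $Y_m$ are $O(W)$, and so are all $\Theta_m$ and $D_m$. ∎

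### A.3. Estimates near one vertex

For $m_0\le l\le M$, put $V_l=\sum_{m=m_0}^l|f_m-\tilde f_m|$.

**Lemma A.2.** *For every interval $I$ of length $4^l$, we have $\int_Ie^{2V_l(t)}\,dt\le C/r_l$.*

*Proof.* Call $m\in[m_0,l]$ *active* at $t$ if $\operatorname{dist}(t,4^m\mathbb Z)\le4^{m-L}$. By (A.5), an inactive level contributes nothing to $2V_l(t)$, and an active level contributes at most $C$.

Suppose that both $m$ and $m+1$ are active. The two nearby multiples differ by at most $5\cdot4^{m-L}<4^m$, so they coincide. The contribution of $m$ is then at most $|\mu_m|$.

If there are $n$ active levels, forming $p$ maximal runs of consecutive integers, (A.3) therefore gives

$$e^{2V_l(t)}\le C^{p+1}4^{sn}.$$

The set of active levels is $4^l$-periodic in $t$, so it suffices to find its distribution on $[0,4^l)$. Write $t=\sum_{i<l}d_i4^i$ in base four. Outside a null set, $m$ is active exactly when $d_{m-1},\dots,d_{m-L}$ are all $0$ or all $3$.

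A run of length $q$ thus forces a string of $q+L-1$ digits to be all $0$ or all $3$. The strings of different runs are disjoint, because otherwise the levels between the runs would be active too. Hence a given pattern occupies a fraction at most $2^p4^{-n-p(L-1)}$ of $I$.

There are at most $M^{2p}$ patterns with $p$ runs. Since $s>1$ and $n\le l$,

$$\int_Ie^{2V_l}\,dt\le C\,4^l\,4^{(s-1)l}\sum_{p\ge0}\big(CM^24^{-L}\big)^p\le C4^{sl},$$

by the choice of $C_2$. ∎

Assign a *level* to each $z\in\Gamma$, relative to $v$, as follows. The level is $M$ if $|z|\le r_M$, and it is $m_0$ if $|z|>r_{m_0+1}$. Otherwise it is the integer $l$ with $r_{l+1}<|z|\le r_l$.

**Lemma A.3.** *If $z\in\Gamma\setminus\{0\}$ has level $l$ and $0\le t\le4^M$, then*
$$|u_v(t,z)|\le V_l(t)+CW,\qquad|\partial_zu_v(t,z)|\le CW/|z| .$$

*Proof.* By Lemma A.1, each $F_m(t,\cdot)$ satisfies the three bounds in (A.2) with $CW$ in place of $C$. Summing the third bound over $m$ proves the derivative estimate.

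For $m\le l$, we have $|F_m(t,z)-f_m(t)|\le CWr_l/r_m$. For $m>l$ and $l<M$, we have $|F_m(t,z)|\le CWr_m/r_l$. For $m>l=M$, we have $|F_m(t,z)|\le C|D_m(t)|\le C4^{M-m}$. All these bounds decay geometrically in $|m-l|$. So (A.4) gives

$$u_v(t,z)=\sum_{m=m_0}^{l}f_m(t)+O(W)=\sum_{m=m_0}^{l}(f_m-\tilde f_m)(t)+Y_{m_0}(t)-Y_{l+1}(t)+O(W).$$

Lemma A.1 completes the proof. ∎

### A.4. Assembling the basis

For large $m_0$, the remaining measure $\nu_0=\nu-\sum_v\nu_v$ is positive, has compact support in $\Omega$, and has mass $q_0\in(0,1)$. Sweep it onto an analytic Jordan curve in $\Omega$ that surrounds its support. This preserves its potential outside that curve and produces a smooth positive density. The swept measure is the image of $q_0\,d\xi$ under a smooth map $X_*:[0,1]\to\Omega$.

Emit the points $X_*(\xi_i)$ in order at integer times, so that $\lfloor q_0t\rfloor$ of them have appeared by the integer time $t$. Define $u_0(t,z)$ for this family as in (A.4). By Lemma 2.1, both $u_0$ and $\partial_zu_0$ are uniformly bounded on $\Gamma$.

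Let $M>m_0$ be minimal with $4^M\ge(k+1)/q_0+3$. Then
$$M=O(\log k),\qquad e^W\le C(\log k)^C .$$
Merge this family with the families of all the vertices in order of emission time, breaking ties arbitrarily. Let $x_1,\dots,x_{k+1}$ be the first nodes, let $t_j$ be the emission time of $x_j$, and let $t_0=0$. Then $t_j\le4^M-1$, and each integer equals $t_j$ for at most $C$ indices $j$.

The polynomial $n_j$ is a product with one factor from each family, taken at time $t_j$ or $t_j-1$. On $\Gamma$, the potential of $\nu_v$ is bounded and its derivative is $O(1/|z-v|)$. So a shift of at most one in the time multiplying this potential is absorbed by the error terms of Lemma A.3.

Put $h_j=n_j\Phi^{-t_j}$. Cut each side at its midpoint, and cut each half into segments according to the level relative to its vertex. This gives $O(M)$ segments. Let $\Sigma$ be one of them, of level $l$. Its length is at most $Cr_l$, and its distance from every other vertex is at least $c$, so the other families contribute $O(W)$ to $\log|h_j|$ on $\Sigma$. Put

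$$H_j=\sup_\Sigma\max\{|h_j|,|h_j|^{-1}\}.$$

The polynomial $\pi_t$ is constant on each interval $[n,n+1)$ with $n\in\mathbb Z$. Averaging the exponential of the first bound of Lemma A.3 over such an interval gives
$$H_j^2\le e^{CW}\int_{t_j-1}^{t_j+1}e^{2V_l(t)}\,dt .$$
By Lemma A.2, every block $I=[n4^l,(n+1)4^l)$ satisfies

$$\sum_{j:\,t_j\in I}H_j^2\le e^{CW}/r_l .\tag{A.6}$$

We claim that

$$\int_\Sigma\Big|\sum_jb_jn_j^{\pm1}\Big|^2|dz|\le e^{CW}\|b\|_2^2 .\tag{A.7}$$

If $l=M$, all the $t_j$ lie in one block. Since $|\Phi|=1$ on $\Gamma$, (A.7) follows from (A.6) and the Cauchy–Schwarz inequality.

Let $l<M$, and write $\Phi=e^{i\theta}$ on $\Sigma$. By (2.4), $\theta$ ranges over an interval of length at most $C4^{-l}$, and $|dz|\le Cr_l4^l\,d\theta$. The indicator of this interval has a nonnegative majorant with integral at most $C4^{-l}$ whose Fourier transform is supported in $[-4^l,4^l]$. A scaled Fejér kernel is such a majorant.

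Expanding the square against this majorant gives a form of Gallagher's inequality [9]. For any numbers $\epsilon_j$ with $|\epsilon_j|\le H_j$,

$$\int_\Sigma\Big|\sum_jb_j\epsilon_j\Phi^{\pm t_j}\Big|^2|dz|\le Cr_l\sum_I\Big(\sum_{t_j\in I}|b_j|H_j\Big)^2\le e^{CW}\|b\|_2^2 .\tag{A.8}$$

The last step uses the Cauchy–Schwarz inequality and (A.6).

Since $h_j'/h_j=2\partial_z\log|h_j|$, the derivative bound of Lemma A.3 gives $|(h_j^{\pm1})'|\le CWH_j/r_l$ on $\Sigma$. Fix $z_1\in\Sigma$. For $z\in\Sigma$,

$$\Big|\sum_jb_jn_j(z)^{\pm1}\Big|\le\Big|\sum_jb_jh_j(z_1)^{\pm1}\Phi(z)^{\pm t_j}\Big|+\int_\Sigma\Big|\sum_jb_j(h_j^{\pm1})'(\zeta)\,\Phi(z)^{\pm t_j}\Big|\,|d\zeta| .$$

Take $L^2(\Sigma)$ norms in $z$. Minkowski's inequality and (A.8) bound the right side by $(1+CW)e^{CW}\|b\|_2$. This proves (A.7).

Summing (A.7) over the $O(M)$ segments gives (3.2) with $B^2\le CMe^{CW}\le C(\log k)^C$. ∎
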